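# Convergence Rates of Anti-correlation and Blockwise Gibbs Samplers under Gamma Priors on the Precisions, with Applications to L1-ball-type Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-correlation Gibbs sampler of Zheng and Duan is known to be geometrically ergodic when the variances and the threshold are fixed. We study the complete sampler, which also updates them, together with the ordinary blockwise Gibbs sampler for an arbitrary partition. The targets are Gaussian hierarchical models whose precisions are known or have proper gamma priors. Terms with unknown precision may be soft-thresholded, and the threshold is drawn exactly under a prior with finite moments. Convergence is governed by a condition on null spaces. When it holds, convergence is geometric, provided that the threshold is bounded or the model is an L1-ball regression. When it fails, the total variation error has polynomial upper and lower bounds. We find its exact order when a tail index exceeds one, and also when a single term violates the condition and has a nonsingular dominating matrix. In L1-ball linear regression with inverse-gamma local variances and a tuning constant proportional to the noise precision, the anti-correlation sampler is geometrically ergodic if and only if the design has full column rank. Otherwise its exact order is determined by the smallest dependent set of columns. All rates concern a fixed model as the number of iterations grows.

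## 1 Introduction

Gibbs samplers for Bayesian linear models trade the cost of an iteration against the size of its moves. Drawing all coefficients jointly requires a matrix factorization, and is usually unavailable under priors with exact zeros. Examples are the L1-ball prior (Xu and Duan, 2023) and the soft-thresholded Gaussian process (Kang et al., 2018). For these priors, Zheng and Duan (2023) introduced a latent "anti-correlation Gaussian" that makes the coefficients conditionally independent. It is a relative of the Hubbard–Stratonovich transform and of orthogonal data augmentation (Ghosh and Clyde, 2011). They proved geometric ergodicity with all hyperparameters fixed, and expected the same of the multi-block samplers in their experiments.

A similar gap exists for ordinary Gibbs samplers. With known variances, exact rates are available for any blocking (Amit, 1991; Roberts and Sahu, 1997). With unknown variances, the theory consists mainly of sufficient conditions for geometric ergodicity. These cover particular models (Hobert and Geyer, 1998) or samplers that draw the Gaussian coefficients jointly (Román and Hobert, 2012, 2015; Awadelkarim et al., 2026; de la Cruz and Humeniy, 2026). Mak and Hobert (2026) show that the choice of blocks can decide whether a spectral gap exists.

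The closest work to ours is Papaspiliopoulos and Roberts (2008). They showed, for hierarchical location models, that heavy tails can turn a Gibbs sampler into a random walk along a ridge. That is also the source of slow convergence here. For random-walk-type chains, the relation between tails and polynomial rates was developed by Jarner and Tweedie (2003) and Jarner and Roberts (2007).

In this article, we identify the ridges for an arbitrary design, parameterization and blocking, and compute the rate that they produce. The expectation of Zheng and Duan turns out to be correct in linear regression when the design has full column rank, and false otherwise. In particular, it fails whenever $p>n$. The anti-correlation Gaussian also serves as a tool of proof: because it creates conditional independence, a single inequality for their sampler gives the upper bounds for every blockwise sampler.

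## 2 Gibbs Sampling with Unknown Precisions

### 2.1 Motivating Problems

Let $\beta\in\mathbb R^p$ and $\theta=\operatorname{sign}(\beta)\circ(|\beta|-\kappa)_+$, with the operations taken coordinatewise. Elsewhere $|\cdot|$ is the Euclidean norm. For $g=1,\dots,J$, fix a matrix $A_g\in\mathbb R^{n_g\times p}$ and a vector $y_g$, and let $\theta_g$ stand for either $\theta$ or $\beta$. We consider the posterior

$$
\Pi(d\beta,d\kappa,du)\propto e^{-|A_0\beta|^2/2}\prod_{g=1}^J u_g^{s_g-1}\exp\Big\{-u_g\Big(b_g+\tfrac12|y_g-A_g\theta_g|^2\Big)\Big\}\,d\beta\,\pi_0(d\kappa)\,du, \tag{2.1}
$$

where $s_g=a_g+n_g/2$. Each factor $g\ge1$ is a Gaussian likelihood or prior term whose precision $u_g$ has a $\mathrm{Gamma}(a_g,b_g)$ prior. Factor $0$ has known precision, and we write $u_0=1$, $y_0=0$, $\theta_0=\beta$.

Throughout, we assume that:

- $a_g,b_g>0$ for all $g\ge 1$;
- $\bigcap_{g\ge0}\ker A_g=\{0\}$;
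- $\pi_0$ is a probability measure on $[0,\infty)$ with all moments finite, possibly a point mass.

The posterior is then proper, as shown in Appendix A.1.

Without thresholding, we take $\kappa=0$. All Gaussian terms of known variance can then be merged into factor $0$ by translating $\beta$. Hence (2.1) includes linear mixed models in any linear parameterization, with flat or Gaussian priors on the fixed effects.

We call (2.1) an *L1-ball regression* if $A_0=0$, factor $1$ is the likelihood $y\sim\mathrm N(X\theta,u_1^{-1}I_n)$, and the other factors are priors $\beta_{(g)}\sim\mathrm N(0,u_g^{-1}K_g)$. Here the subvectors $\beta_{(g)}$ partition $\beta$, and the $K_g$ are fixed and positive definite.

### 2.2 Anti-correlation and Blockwise Updates

Given matrices $S_g\succeq A_g^\top A_g$, the anti-correlation Gaussians are

$$
r_g\sim\mathrm N\big[u_g(S_g-A_g^\top A_g)\theta_g,\ u_g(S_g-A_g^\top A_g)\big],\qquad g=0,\dots,J. \tag{2.2}
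$$

If every $S_g$ is diagonal, the coordinates of $\beta$ are independent given $(r,\kappa,u)$.

**Algorithm 1** (one iteration).

1. Draw $u$ given $(\beta,\kappa)$.
2. Update $\beta$ in one of two ways, fixed in advance.
   - (a) *Anti-correlation:* draw $r$ from (2.2), then draw $\beta$ given $(r,\kappa,u)$.
   - (b) *Blockwise:* for a partition $I_1,\dots,I_B$ of the coordinates, draw each $\beta_{I_l}$ in turn given the other coordinates and $(\kappa,u)$.
3. Draw $\kappa$ given $(\beta,u)$. In case (a), one may instead always condition on $(\beta,u,r)$.

In case (b), let $A_{g,I}$ consist of the columns of $A_g$ in $I$, and define

$$
S_g=B\cdot\operatorname{blockdiag}\big(A_{g,I_1}^\top A_{g,I_1},\dots,A_{g,I_B}^\top A_{g,I_B}\big). \tag{2.3}
$$

The Cauchy–Schwarz inequality gives $S_g\succeq A_g^\top A_g$. The results below apply to both cases.

We start from any fixed $\beta^{(0)}$. The value $\kappa^{(0)}$ is drawn from $\pi_0$ conditioned on a compact set $\mathcal K$ of positive mass that contains none of the numbers $|\beta^{(0)}_j|$. This last restriction is dropped when there is no thresholding. Write $\Delta_m$ for the total variation distance between the law of $(\beta^{(m)},\kappa^{(m)})$ and its posterior.

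## 3 Convergence Rate Guarantees

For $G\subseteq\{1,\dots,J\}$, define

$$
N_G=\{v: A_gv=0\text{ for all }g\in\{0,\dots,J\}\setminus G\},\qquad \alpha_G=\sum_{g\in G}s_g-\tfrac12\dim N_G .
$$

For $i\notin G$, set $h_{G,0}=\infty$ and

$$
h_{G,i}=\alpha_{G\cup\{i\}}-\alpha_G=s_i-\tfrac12\dim\big(A_iN_{G\cup\{i\}}\big)\ \ge\ a_i+\tfrac12(n_i-\operatorname{rank}A_i)\quad (i\ge1).
$$

Thus $\alpha_G$ increases with $G$, and $h_{G,i}$ is nonincreasing in $G$.

We call $(G,i)$, with $i\notin G$, a **trap** if $S_iv\ne0$ for some $v\in N_G$. When the variances in $G$ are large, the posterior extends far along $v$, while factor $i$ keeps the steps short. There is no trap if and only if

$$
\ker A_i\cap\ker A_0\subseteq\ker S_i\qquad\text{for all }i=0,\dots,J. \tag{3.1}
$$

For a blockwise sampler with $A_0=0$, this says that the column spaces of $A_{i,I_1},\dots,A_{i,I_B}$ are linearly independent for each $i$.

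For $m\ge2$, define

$$
\varepsilon_{\alpha,h}(m)=\begin{cases}m^{-\alpha},&h>1,\\ (m\log m)^{-\alpha},&h=1,\\ m^{-\alpha/h},&h<1.\end{cases}
$$

The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the model, the sampler and the start.

**Theorem 3.1.** *Suppose there is no trap. Suppose also that $\pi_0$ has bounded support or the model is an L1-ball regression. Then $\Delta_m\lesssim\gamma^m$ for some $\gamma<1$ that does not depend on the start.*

**Theorem 3.2.** *Suppose there is a trap. Let $\alpha_*$ and $h_*$ be the respective minima of $\alpha_G$ and $h_{G,i}$ over all traps. Then*

$$
\varepsilon_{\alpha_*,h_*}(m)\lesssim\Delta_m\lesssim m^{-\alpha_*}.
$$

*In particular, $\Delta_m\asymp m^{-\alpha_*}$ if $h_*>1$.*

When $h_*\le1$, occasional large draws of the variance $u_i^{-1}$ can speed up the escape from a trap. The next theorem measures this effect.

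**Theorem 3.3.** *Suppose traps exist, all have the same second component $i\ge1$, and $S_i$ is nonsingular. Then*

$$
\Delta_m\asymp\max_{(G,i)\text{ a trap}}\varepsilon_{\alpha_G,h_{G,i}}(m).
$$

Traps can also invalidate the usual Monte Carlo standard errors.

**Corollary 3.4.** *Suppose there is a trap and $\alpha_*<1+\min(1,h_*)$. Take a trap $(G,i)$ with $\alpha_G=\alpha_*$, a vector $v\in N_G$, and $f=w^\top S_i\beta$ with $w^\top S_iv\neq0$. If $f\in L^2(\Pi)$, then the stationary chain satisfies*

$$
\sup_m\ \frac1m\operatorname{Var}\sum_{t<m}f(\beta^{(t)})=\infty .
$$

*A sufficient condition for $f\in L^2(\Pi)$ is that $\alpha_{G'}>1$ whenever $N_{G'}\ne\{0\}$.*

The proofs are in Appendix A.

**Remark 3.1.** Theorem 3.2 excludes geometric ergodicity in the usual sense. If a bound $C(\beta,\kappa)\gamma^m$ held from almost every state, we could choose $\beta^{(0)}$ and $\mathcal K$ with $C(\beta^{(0)},\cdot)$ bounded on $\mathcal K$, contradicting the lower bound.

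## 4 Examples

In this section, $a_\sigma$ is the prior shape of the noise precision.

### 4.1 Linear Regression

Consider L1-ball regression with $\beta_j\sim\mathrm N(0,\tau_j)$, independent inverse-gamma $\tau_j$ of shape $a$, and an exponential prior on $\kappa$. Take $S_1=d_0I$ with $d_0>\lambda_{\max}(X^\top X)$, and $S_g=A_g^\top A_g$ for the other factors. This is the sampler of Zheng and Duan with $d=d_0/\sigma^2$, as in their Section 2.3, and with an exact draw of $\kappa$.

The traps correspond to linearly dependent sets $G$ of columns, with

$$
\alpha_G=a|G|+\tfrac12\operatorname{rank}X_G,\qquad h_{G,1}=a_\sigma+\tfrac12(n-\operatorname{rank}X_G).
$$

Theorems 3.1 and 3.3 give the following classification.

**Corollary 4.1.** *This sampler converges geometrically if $\operatorname{rank}X=p$. Otherwise, let $\varsigma$ be the smallest size of a dependent set of columns. Then $\Delta_m\asymp\varepsilon_{\alpha,h}(m)$, where*

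$$
\alpha=a\varsigma+\frac{\varsigma-1}2,\qquad h=a_\sigma+\frac{n-\varsigma+1}2 .
$$

The order does not depend on $d_0$. If $X$ has no zero column, the coordinatewise Gibbs sampler has the same order. Computing $\varsigma$ is NP-hard (Tillmann and Pfetsch, 2014), and so is computing the exponent.

The experiment of Zheng and Duan with $n=300$, $p=500$, $a=5$ and $a_\sigma=1$ has $\varsigma=301$ almost surely. The order is then $(m\log m)^{-1655}$, which is compatible with the good performance they report. Collinearity changes the picture. With two identical columns, no zero column, $a=1/2$ and $n\ge3$, the order is $m^{-3/2}$.

### 4.2 Soft-Thresholded Gaussian Process

Let $\beta\sim\mathrm N(0,\tau K)$, where $K$ is fixed and positive definite and $\tau$ is inverse-gamma of shape $a$. Take $S_0=0$, and multiples of the identity for $S_1$ and $S_2$. In image smoothing $X=I$, and convergence is geometric. In scalar-on-image regression with $\operatorname{rank}X=n<p$, we obtain $\Delta_m\asymp\varepsilon_{a+n/2,\,a_\sigma}(m)$.

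### 4.3 Random Effects Models

Consider $y_{lj}=\mu+\xi_l+\epsilon_{lj}$ with $q$ nonempty groups and $n$ observations. Let $a$ be the prior shape of the precision of $\xi$. The theorems give the following rates.

| Prior on $\mu$ | Blocks | Order of $\Delta_m$ |
|---|---|---|
| Flat | $\mu$ and $\xi$ (non-centered) | $\varepsilon_{\alpha,h}$ with $\alpha=a+\frac{q-1}2$, $h=a_\sigma+\frac{n-q}2$ |
| Flat | $\mu$ and $\mu\mathbf 1+\xi$ (centered) | $\varepsilon_{\alpha,h}$ with $\alpha=a_\sigma+\frac{n-1}2$, $h=a$ |
| Gaussian | Either of the above | Geometric |
| Flat or Gaussian | One block | Geometric |

In the first row, take $q=3$, $n\ge5$ and $a<1$. Then $\mu$ has finite posterior variance, but by Corollary 3.4 the variance of its running mean is not $O(1/m)$.

A Gaussian prior on $\mu$ does not remove the trap when there are two crossed factors. Suppose they have $q_1$ and $q_2$ levels and prior shapes $a'$ and $a''$, the design is connected, and $n>q_1+q_2$. Updating $\mu$ and the two factors separately gives $\Delta_m\asymp m^{-a'-a''-(q_1+q_2-1)/2}$.

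## 5 Discussion

Geometric ergodicity at every fixed value of the variances does not carry over to the sampler that updates them. In the models covered by Theorems 3.1 and 3.2, what decides the matter is condition (3.1), which can be checked before running the chain.

Several questions remain open. Our constants are not explicit in $n$ and $p$. The exact order is undetermined when $h_*\le1$ and Theorem 3.3 does not apply. We have not treated logistic likelihoods, unknown kernel bandwidths, or slice updates of the threshold.

## A Proof of the Convergence Rates

We use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022), the description of a Gibbs sampler as a product of projections (Amit, 1991; Chlebicka et al., 2025), and comparison of variances by domination of densities (Holley and Stroock, 1987).

### A.1 Preliminaries

Write

$$
L=1+\kappa,\qquad \bar u=\sum_{g\ge0}u_g,\qquad Q_u=\sum_{g\ge0}u_gA_g^\top A_g,\qquad D_u=\sum_{g\ge0}u_gS_g,
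$$

and $|v|_D^2=v^\top Dv$. The letter $N$ denotes a fixed exponent that may change from line to line. Since $|\theta_g-\beta|\le\sqrt p\,\kappa$, for all $T\ge1$ we have

$$
T+|A_g\beta|^2\lesssim L^2\big(T+|y_g-A_g\theta_g|^2\big). \tag{A.1}
$$

Put $F_g=(S_g-A_g^\top A_g)^{1/2}$ and $z_g\sim\mathrm N(\sqrt{u_g}F_g\theta_g,I_p)$, so that $r_g=\sqrt{u_g}F_gz_g$ has law (2.2). Conditioning on $z$ or on $r$ gives the same updates. Let $\Psi$ stack the vectors $\sqrt{u_g}(y_g-A_g\theta_g)$ and $z_g-\sqrt{u_g}F_g\theta_g$ for $g\ge0$. The augmented posterior, still denoted by $\Pi$, has density proportional to

$$
p_\kappa(\beta,u,z)=e^{-|\Psi|^2/2}\prod_{g\ge1}u_g^{s_g-1}e^{-b_gu_g}
$$

with respect to $d\beta\,\pi_0(d\kappa)\,du\,dz$. Integrating out $(u,z)$ gives

$$
q_\kappa(\beta)\asymp e^{-|A_0\beta|^2/2}\prod_{g\ge1}(1+|A_g\theta_g|^2)^{-s_g}. \tag{A.2}
$$

We redraw $z$ after every update that does not condition on it. One iteration is then a product $P=P_1\cdots P_M$ of orthogonal projections in $L^2(\Pi)$, with $P_1=\mathrm E(\cdot\mid\beta,\kappa)$. Set $\mathcal E(f)=\sum_l\|f-P_lf\|^2$.

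**Lemma A.1.** *We have $\mathcal E(f)\lesssim\|f\|^2-\|Pf\|^2$, and the same bound holds with $P^*$. Moreover,*

$$
|\langle f',f-Pf\rangle|\lesssim\mathcal E(f')^{1/2}\mathcal E(f)^{1/2},\qquad\|f-P^mf\|^2\lesssim m\,\mathcal E(f).
$$

*Proof.* Let $f_{M+1}=f$ and $f_l=P_lf_{l+1}$. Then $\|f\|^2-\|Pf\|^2=\sum_l\|f_{l+1}-f_l\|^2$ and $\|f-P_lf\|\le\|f-f_l\|$. This proves the first claim, and reversing the order gives it for $P^*$.

The identity $f-f_l=(f-P_lf)+P_l(f-f_{l+1})$ gives $\|f-f_l\|^2\lesssim\mathcal E(f)$. The second claim follows from $\langle f',f-Pf\rangle=\sum_l\langle f'-P_lf',f_{l+1}-f_l\rangle$.

Finally, $\langle f',f-P^mf\rangle=\sum_{t<m}\langle P^{*t}f',f-Pf\rangle$ and $\sum_t\mathcal E(P^{*t}f')\lesssim\|f'\|^2$. Cauchy–Schwarz gives the last claim. ∎

**Lemma A.2.** *The law of $(\beta^{(1)},\kappa^{(1)})$ has a bounded density $\psi$ with respect to the posterior.*

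*Proof.* Let $\beta=\beta^{(0)}$, and let $\tilde\beta$ be the output of step 2. In case (a), the density of the state after step 2 relative to $\Pi$ is a constant multiple of

$$
1_{\mathcal K}(\kappa)\,\Pi(\beta\mid\kappa,u,z)/q_\kappa(\beta).
$$

In case (b), telescoping gives the same expression with the conditional density replaced by

$$
\prod_l\Pi(\beta_{I_l}\mid\tilde\beta_{I_1},\dots,\tilde\beta_{I_{l-1}},\beta_{I_{l+1}},\dots,\beta_{I_B},\kappa,u).
$$

Each conditional density is evaluated at a fixed point. By the choice of $\mathcal K$, its logarithm is quadratic in a fixed neighborhood of that point, with Hessian $O(\bar u)$. On half of a ball of radius $c\bar u^{-1/2}$, it is therefore at least a constant times its central value. Hence the relative density is $O(\bar u^{p/2})$.

Step 3 conditions on $u$, so it preserves this bound. Finally, $\mathrm E(\bar u^{p/2}\mid\beta,\kappa)\lesssim1$, because the conditional gamma rates are at least $b_g$. ∎

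**Lemma A.3.** *Let $\beta\to\tilde\beta$ be one update in step 2, and put $H=1+|\Psi|^2+\bar u\kappa^2$. For a block update, omit the components involving $z$ from $\Psi$. For every $t\ge1$, the conditional expectation of $|\tilde\beta-\beta|_{D_u}^{2t}$ given the current state is at most $C_tH^t$.*

*Proof.* In case (a), $|\Psi(\tilde\beta)-\Psi(\beta)|^2=\sum_gu_g|\tilde\theta_g-\theta_g|_{S_g}^2$. In case (b), the same holds with the right side divided by $B$. Hence

$$
c|\tilde\beta-\beta|^2_{D_u}-CH\le|\Psi(\tilde\beta)|^2\le C|\tilde\beta-\beta|^2_{D_u}+CH. \tag{A.3}
$$

The density of $\tilde\beta$ is proportional to $e^{-|\Psi(\tilde\beta)|^2/2}$. Bounding the numerator and the normalizer by (A.3) gives $\Pr(|\tilde\beta-\beta|^2_{D_u}>x)\le Ce^{CH-c'x}$. ∎

We next compare the posterior with a Gaussian mixture. For $k\in\{0,1,\dots\}^J$, put $k_0=0$, and let $Q_k,D_k$ correspond to $u_g=4^{-k_g}$. Define

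$$
\gamma_k=\mathrm N(0,Q_k^{-1}),\qquad w_k=\det(Q_k)^{-1/2}\prod_{g\ge1}4^{-s_gk_g}.
$$

Inequalities between indices are coordinatewise, and $1_G$ is the indicator vector of $G$. Summing separately over each coordinate gives

$$
\sum_{k'\ge k}w_{k'}\gamma_{k'}(\beta)\asymp e^{-|A_0\beta|^2/2}\prod_{g\ge1}(4^{k_g}+|A_g\beta|^2)^{-s_g}. \tag{A.4}
$$

The eigenvalues of $Q_k^{-1}Q_{k+1_g}$ lie in $[1/4,1]$, and at most $n_g$ of them differ from one. Therefore

$$
w_{k+1_g}\le4^{-a_g}w_k,\qquad\gamma_k\lesssim\gamma_{k+1_g},\qquad\sum_{k'\ge k}w_{k'}\lesssim w_k. \tag{A.5}
$$

Together with (A.1), this gives $\int q_\kappa\lesssim L^N$, so the posterior is proper.

For $i\ge1$ outside $G$ and $0\le j\le\ell$, we also have

$$
w_{\ell1_G}\lesssim4^{-\ell\alpha_G},\qquad w_{\ell1_G+j1_i}\lesssim4^{-\ell\alpha_G-jh_{G,i}}. \tag{A.6}
$$

Indeed, every eigenvalue of $Q_{\ell1_G+j1_i}$ is $\gtrsim4^{-\ell}$. All but $\dim N_G$ of them are $\gtrsim4^{-j}$, and all but $\dim N_{G\cup\{i\}}$ are $\gtrsim1$. The first bound follows in the same way, for every $G$.

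Finally, let

$$
T_h(\ell)=4^\ell\Big/\sum_{j=0}^\ell4^{(1-h)j},\qquad T_\infty(\ell)=4^\ell,\qquad\ell_h(s)=\min\{\ell:T_h(\ell)>s\}.
$$

The order of $T_h(\ell)$ is $4^\ell$, $4^\ell/(1+\ell)$ or $4^{h\ell}$ according as $h>1$, $h=1$ or $h<1$. Consequently

$$
4^{-\alpha\ell_h(s)}\asymp\varepsilon_{\alpha,h}(s),\qquad\sum_{j\le\ell}T_h(j)\lesssim T_h(\ell). \tag{A.7}
$$

### A.2 Upper Bounds

Let $\varepsilon=0$ under Theorem 3.1. Otherwise, let $\varepsilon$ be the upper bound claimed in Theorem 3.2 or 3.3. We prove that, for $\|f\|_\infty\le1$ and $s\ge2$,

$$
\operatorname{Var}_\Pi f\lesssim s\,\mathcal E(f)+\varepsilon(s). \tag{A.8}
$$

In Steps 1–3, $f$ is a function of $\beta$ and $V_k=\operatorname{Var}_{\gamma_k}f$. All indices range over $k\ge t\mathbf 1$ for an integer $t\ge0$, and the constants do not depend on $t$.

**1. Comparison between scales.** By (A.5), the means of $f$ under $\gamma_k$ and $\gamma_{k+1_g}$ differ by $O(V_{k+1_g}^{1/2})$. Following a monotone path and using Cauchy–Schwarz gives

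$$
(\gamma_kf-\gamma_{t\mathbf 1}f)^2\lesssim\Big(\sum_{k'\le k}V_{k'}^{1/2}\Big)^2\lesssim\sum_{k'\le k}2^{\sum_ga_g(k_g-k'_g)}V_{k'}.
$$

Multiply by $w_k\lesssim4^{-\sum_ga_g(k_g-k_g')}w_{k'}$ and sum over $k$. This yields

$$
\inf_c\sum_kw_k\int(f-c)^2d\gamma_k\lesssim\sum_kw_kV_k. \tag{A.9}
$$

**2. Variance at one scale.** For independent $\beta\sim\mathrm N(0,Q^{-1})$ and $\zeta\sim\mathrm N(0,D^{-1})$, let

$$
e(Q,D)=\mathrm E\operatorname{Var}\big(f(\beta)\mid\beta+\zeta\big),\qquad e_k=e(Q_k,D_k).
$$

Choose coordinates in which $Q=I$ and $D=\operatorname{diag}(\lambda_j)$. The Hermite expansion of $f$ gives

$$
e(Q,D)=\sum_\nu\hat f_\nu^2\Big\{1-\prod_j(1+1/\lambda_j)^{-\nu_j}\Big\}.
$$

For $C\ge1$ we have $1+C/\lambda\le(1+1/\lambda)^C$ and $1-x^C\le C(1-x)$. Hence

$$
\operatorname{Var}f\le(1+\max_j\lambda_j)\,e(Q,D),\qquad e(Q,D/C)\le C\,e(Q,D). \tag{A.10}
$$

Let $W_k$ be the maximum of $1$ and the numbers $4^{\min_{g\in G}k_g-k_i}$ over all traps $(G,i)$. Fix any $i\ge0$ and take $G=\{g:4^{k_g-k_i}>W_k\}$. By the definition of $W_k$, the pair $(G,i)$ is not a trap. So $S_i\lesssim\sum_{g\notin G}A_g^\top A_g$, which gives $4^{-k_i}S_i\lesssim W_kQ_k$. Summing over $i$ and using (A.10), we obtain

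$$
V_k\lesssim W_ke_k. \tag{A.11}
$$

If there is no trap, then $W_k=1$. Otherwise, (A.5) and (A.6) give $\sum_{W_k>s}w_k\lesssim s^{-\alpha_*}$. Since $V_k\le1$, under Theorem 3.1 or 3.2 we have

$$
\sum_kw_kV_k\lesssim s\sum_kw_ke_k+\varepsilon(s). \tag{A.12}
$$

**3. Escape through large variances.** We now prove (A.12) under Theorem 3.3. Fix all coordinates of $k$ except $j=k_i$, and index by $j$. Let $\ell$ be the maximum of $\min_{g\in G}k_g$ over traps. Choose $G$ attaining it, and put $h=h_{G,i}$ and $\mathcal D=\sum_jw_je_j$. Then $W_j=\max(1,4^{\ell-j})$.

We first show that

$$
V_j^{1/2}\le V_{j+1}^{1/2}+Ce_{j+1}^{1/2}. \tag{A.13}
$$

Since $Q_{j+1}=Q_j-\frac34 4^{-j}A_i^\top A_i$, the matrix $\Gamma=Q_{j+1}^{-1}-Q_j^{-1}$ satisfies

$$
0\preceq\Gamma\preceq3\cdot4^{-j}Q_j^{-1}A_i^\top A_iQ_j^{-1}\preceq3Q_j^{-1}.
$$

A theorem of Stewart (1989) and Todd (1990) states that, for $A$ of full column rank, $(A^\top UA)^{-1}A^\top U$ is bounded uniformly over positive diagonal matrices $U$. Applied to the stacked matrices $A_g$, it gives $\|4^{-j}Q_j^{-1}A_i^\top\|\lesssim1$, and so $\Gamma\lesssim4^jI$.

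Every factor other than $i$ satisfies (3.1), so $D_{j+1}\lesssim Q_j+4^{-j}I$. Thus $\operatorname{tr}(D_{j+1}\Gamma)\lesssim1$, and we can choose $\Sigma=CD_{j+1}^{-1}\succeq2\Gamma$ with $C\ge1$.

By (A.10), some function $F$ satisfies $\mathrm E\{f(\beta)-F(\beta+\zeta)\}^2\lesssim e_{j+1}$ under $\gamma_{j+1}\otimes\mathrm N(0,\Sigma)$. Up to a constant, this law dominates both

$$
\gamma_j\otimes\mathrm N(0,\Sigma)\quad\text{and}\quad\gamma_{j+1}\otimes\mathrm N(0,\Sigma-\Gamma).
$$

Under these two laws, $\beta+\zeta$ has the same distribution. Both $V_j^{1/2}$ and $V_{j+1}^{1/2}$ are therefore within $O(e_{j+1}^{1/2})$ of the standard deviation of $F(\beta+\zeta)$. This proves (A.13).

Next, let $j\le j'\le\ell$. On a fixed complement of $N_G$ in $N_{G\cup\{i\}}$, the map $A_i$ is injective, and so $Q_{j'}\lesssim4^{j-j'}Q_j$ there. On the whole space, $Q_{j'}\preceq Q_j$. The Courant–Fischer theorem then gives

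$$
w_{j'}\gtrsim4^{-h(j'-j)}w_j. \tag{A.14}
$$

Iterating (A.13), and using (A.11), Cauchy–Schwarz and (A.5), we find

$$
V_j\lesssim4^{\ell-j'}e_{j'}+\mathcal D\sum_{j''\le j'}w_{j''}^{-1}\lesssim4^{\ell-j'}e_{j'}+\mathcal D/w_{j'}.
$$

Multiply by $4^{j'-\ell}w_{j'}$ and sum over $j'=j,\dots,\ell$. The right side becomes $O(\mathcal D)$, so (A.14) gives $w_jV_j\lesssim T_h(\ell-j)\mathcal D$. For $j>\ell$ we have $V_j\lesssim e_j$. By (A.7),

$$
\sum_jw_jV_j\lesssim T_h(\ell)\,\mathcal D.
$$

Use this bound when $T_h(\ell)\le s$. Every remaining index satisfies $k\ge\ell_{h_{G,i}}(s)1_G$ for some trap. By (A.5)–(A.7), their total weight is $O(\varepsilon(s))$. This proves (A.12).

**4. Transfer at a fixed threshold.** For $f=f(\beta,\kappa)$, define

$$
v_\kappa=\inf_c\int(f-c)^2q_\kappa\,d\beta,\qquad\mathcal A_\kappa=\iint\Big\{\inf_c\int(f-c)^2p_\kappa\,d\beta\Big\}\,dz\,du .
$$

The integral $\int\mathcal A_\kappa\,d\pi_0$ is a constant multiple of $\mathrm E\operatorname{Var}(f\mid\kappa,u,z)$, and

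$$
\mathrm E\operatorname{Var}(f\mid\kappa,u,z)\le\mathcal E(f). \tag{A.15}
$$

In case (a), the left side is a term of $\mathcal E(f)$. In case (b), the choice (2.3) makes the blocks independent given $(\kappa,u,z)$. The inequality of Efron and Stein (1981) bounds the left side by $\sum_l\mathrm E\operatorname{Var}(f\mid\beta_{-I_l},\kappa,u,z)$. Removing $z$ from the conditioning can only increase this sum.

Now take $t=\lceil\log_2L\rceil$. For $k\ge t\mathbf 1$, consider the disjoint boxes $4^{k_g}u_g\in[1/4,1/2]$, $g\ge1$. On each of them $L^2u_g\le1$ for $g\ge1$, so

$$
p_\kappa\gtrsim\exp\Big\{-\tfrac12|\beta|_{Q_k}^2-\sum_{g\ge0}|z_g-\sqrt{u_g}F_g\beta|^2\Big\}\prod_{g\ge1}u_g^{s_g-1}.
$$

On the right, $z$ is a Gaussian linear observation of $\beta\sim\gamma_k$ with information matrix at most $2D_k$. It can be generated from $\beta+\mathrm N(0,(2D_k)^{-1})$ by a linear map and independent noise. The mean conditional variance of $f$ given $z$ is therefore at least $e(Q_k,2D_k)\ge e_k/2$. Integrating over the boxes gives

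$$
\mathcal A_\kappa\gtrsim\sum_{k\ge t\mathbf 1}w_ke_k.
$$

By (A.1) and (A.4), we also have $q_\kappa\lesssim L^N\sum_{k\ge t\mathbf 1}w_k\gamma_k$. Together with (A.9) and (A.12), this proves

$$
v_\kappa\lesssim L^N\{s\mathcal A_\kappa+\varepsilon(s)\}. \tag{A.16}
$$

**5. Uniformity in L1-ball regression.** For an L1-ball regression without traps, we need $v_\kappa\lesssim\mathcal A_\kappa$ uniformly in $\kappa$. Let $U$ be diagonal with entries $4^{-k_g}$ on group $g\ge2$. Define

$$
Z(k)=\int\exp\big\{-\tfrac12 4^{-k_1}|X\theta|^2-\tfrac12|\beta|_U^2\big\}d\beta,\qquad w'_k=Z(k)\prod_g4^{-s_gk_g},
$$

and let $\gamma'_k$ be the normalized integrand. As in (A.4), $q_\kappa\asymp\sum_{k\ge0}w_k'\gamma_k'$.

The absence of traps gives $S_g\lesssim A_g^\top A_g$ for all $g$. Hence

$$
\tfrac12|\Psi|^2\le|z|^2+C\Big(u_1+u_1|X\theta|^2+\sum_{g\ge2}u_g|\beta_{(g)}|^2\Big).
$$

Integrating over the boxes $4^{k_g}u_g\in[\delta,2\delta]$, for a small fixed $\delta$, gives $\mathcal A_\kappa\gtrsim\sum_kw'_k\operatorname{Var}_{\gamma'_k}f$.

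It remains to check that Step 1 applies to this mixture. We claim that, uniformly in $k$ and $\kappa$,

$$
Z(k)\asymp\sum_{I\subseteq\{1,\dots,p\}}\det\big(4^{-k_1}X_I^\top X_I+U_{II}\big)^{-1/2}\prod_{j\notin I}\min(\kappa,U_{jj}^{-1/2}).
$$

Split the integral according to $I=\{j:|\beta_j|>\kappa\}$, and change variables from $\beta_I$ to $\theta_I$. The bound $|\beta_j|\ge|\theta_j|$ gives the upper estimate.

For the lower estimate, removing from $I$ an index with $U_{jj}\kappa^2>1$ cannot decrease the displayed term, since the relevant Schur complement is at least $U_{jj}$. So a largest term has $U_{jj}\kappa^2\le1$ throughout $I$. For that term, use $U_{jj}\beta_j^2\le2U_{jj}\theta_j^2+2$ on $I$.

Increasing $k_g$ by one multiplies each displayed term by at most $2^{n_g}$. Hence $Z(k)\lesssim2^{\sum_gn_g(k_g-k'_g)}Z(k')$ for $k'\le k$. This gives both the weight decay and the domination used in Step 1, and so $v_\kappa\lesssim\mathcal A_\kappa$. In this model we also have $\int q_\kappa\lesssim1$, directly from (A.2).

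**6. Updating the threshold.** Let $\bar f(\kappa)$ be the average of $f(\cdot,\kappa)$ over the unit ball. Since $|\theta|\le|\beta|$, we have $q_\kappa\gtrsim1$ there. Therefore

$$
\operatorname{Var}_\Pi f\lesssim\int\Big(1+\int q_\kappa\Big)\big\{v_\kappa+(\bar f(\kappa)-\pi_0\bar f)^2\big\}\pi_0(d\kappa). \tag{A.17}
$$

Similarly, $p_\kappa\gtrsim1$ for $|\beta|\le1$, $|z|\le1$ and $u\in[1,2]^J$, uniformly in $\kappa$. Jensen's inequality gives

$$
\operatorname{Var}_{\pi_0}\bar f\lesssim\mathrm E\operatorname{Var}(f\mid\beta,u,z)\le\mathcal E(f).
$$

Under Theorem 3.1, these bounds, (A.15), and either (A.16) or Step 5 prove (A.8) for functions of $(\beta,\kappa)$.

In the other cases, enlarge $N$ to absorb the prefactor in (A.17). On $\{L^N\le s/2\}$, apply (A.16) with $s/L^N$ in place of $s$. The quantity $\varepsilon(s/L^N)$ is at most a fixed power of $L$ times $C\varepsilon(s)$, and is thus integrable to the required order. The complementary set contributes less than any power of $1/s$, because $\pi_0$ has all moments. This again gives (A.8).

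For a general $f$, use $\|f-P_1f\|^2\le\mathcal E(f)$ and $\mathcal E(P_1f)\lesssim\mathcal E(f)$.

**7. Rates.** When $\varepsilon=0$, (A.8) and Lemma A.1 show that $P$ is a strict contraction on mean-zero functions. Lemma A.2 then proves Theorem 3.1.

Otherwise, put $x_m=\operatorname{Var}_\Pi(P^mf)$, which is nonincreasing. We have $x_m\le Cs(x_m-x_{m+1})+C\varepsilon(s)$. Summing from $m$ to $2m-1$ with $s=\delta m$ gives, for large $m$,

$$
x_{2m}\le C\delta x_m+C\varepsilon(\delta m).
$$

Since $\varepsilon(m)\lesssim\varepsilon(2m)$, a small fixed $\delta$ gives $x_{2m}/\varepsilon(2m)\le\frac12x_m/\varepsilon(m)+C'$. Hence $x_m\lesssim\varepsilon(m)$, and the same holds for $P^*$. Splitting $P^m$ into two halves,

$$
|\langle\psi-1,P^m(f-\Pi f)\rangle|\le\|P^{*\lfloor m/2\rfloor}(\psi-1)\|\,\|P^{\lceil m/2\rceil}(f-\Pi f)\|\lesssim\varepsilon(m).
$$

This proves the upper bounds in Theorems 3.2 and 3.3. ∎

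### A.3 Lower Bounds

**1. A test function.** For Theorem 3.2, take a trap $(G_*,i)$ with $\alpha_{G_*}=\alpha_*$, and $v\in N_{G_*}$ with $S_iv\ne0$. Put $(\alpha,h)=(\alpha_*,h_*)$, and let $\mathcal G$ consist of all $G$ for which $(G,i)$ is a trap.

For Theorem 3.3, start with any trap $(G,i)$ and a nonzero $v\in N_G$. Set $G_*=\{g:A_gv\ne0\}\subseteq G$. Then $(G_*,i)$ is a trap, and by monotonicity its rate is at least as slow. Put $(\alpha,h)=(\alpha_{G_*},h_{G_*,i})$ and $\mathcal G=\{G_*\}$.

In both cases, it suffices to prove $\Delta_m\gtrsim\varepsilon_{\alpha,h}(m)$. For $R=2^\ell$ and a small fixed $\eta>0$, define

$$
\varphi(\beta)=\min\Big\{1,\Big(2-\frac{2|S_i(\beta-Rv)|}{\eta R}\Big)_+\Big\},
$$

$$
E_G=\{|A_g\beta|\ge\eta R\text{ for all }g\in G\},\qquad E_0=\{|A_0\beta|\ge\eta R\}.
$$

We claim that

$$
\{\varphi>0\}\subseteq E_0\cup\bigcup_{G\in\mathcal G}E_G. \tag{A.18}
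$$

Under Theorem 3.3 this holds because $\varphi>0$ implies $|\beta-Rv|\lesssim\eta R$.

Under Theorem 3.2, $\varphi>0$ implies $|A_i\beta|=|A_i(\beta-Rv)|\lesssim\eta R$. For $\beta\notin E_0$, let $G=\{g\ne i:|A_g\beta|\ge\eta R\}$. If $(G,i)$ were not a trap, then $|S_i\beta|\lesssim\sum_{g\notin G}|A_g\beta|\lesssim\eta R$. For small $\eta$ this contradicts $|S_i\beta|\ge R(|S_iv|-\eta)$.

**2. Posterior mass.** Put $\omega=L^2+|A_0\beta|^2$. For $G\in\mathcal G$ and $0\le j\le\ell$,

$$
\mathrm E(\omega;E_G)\lesssim R^{-2\alpha},\qquad\mathrm E(\omega;E_G,\,u_i\le4^{-j})\lesssim R^{-2\alpha}4^{-jh}\quad(i\ge1). \tag{A.19}
$$

To prove the second bound, integrate out $(u,z)$ on the stated event. By (A.1) and (A.4), the remaining density is at most $CL^N\sum_{k\ge\ell1_G+j1_i}w_k\gamma_k$. Under every $\gamma_k$, the covariance of $A_0\beta$ is at most $I$. Now apply (A.5) and (A.6). The first bound is proved in the same way.

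The same covariance bound shows that $\Pi(E_0)$ decays faster than any power of $R$. Hence $\Pi(\varphi>0)\lesssim R^{-2\alpha}$.

For a matching lower bound, consider the points $Rv+v'+\zeta$ with $v'\in N_{G_*}$, $|v'|\le cR$, $\zeta\perp N_{G_*}$ and $|\zeta|\le1$. For small $c$ and large $R$, we have $\varphi=1$ on this set. Its volume is of order $R^{\dim N_{G_*}}$. On it, $q_\kappa\gtrsim R^{-2\sum_{g\in G_*}s_g}$ for $\kappa\in\mathcal K$. Thus

$$
\Pi\varphi\asymp\Pi(\varphi>0)\asymp R^{-2\alpha}. \tag{A.20}
$$

**3. Flow out of the trap.** Only the updates of $\beta$ contribute to $\mathcal E(\varphi)$. For each of them, exchangeability of $(\beta,\tilde\beta)$ at stationarity and Lemma A.3 give

$$
\|\varphi-P_l\varphi\|^2\le\mathrm E\big[\{\varphi(\tilde\beta)-\varphi(\beta)\}^2;\varphi(\beta)>0\big]\lesssim R^{-2}\,\mathrm E\big[\min(H/u_i,R^2);\varphi>0\big].
$$

Given $(\beta,\kappa)$, the precisions are independent gamma variables, and the residuals of $z$ are standard normal. Averaging over all of these except $u_i$ gives

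$$
\mathrm E(H/u_i\mid\beta,\kappa,u_i)\lesssim\omega/u_i+|y_i-A_i\theta_i|^2+\kappa^2.
$$

For $i\ge1$, the event $u_i^{-1}\ge|y_i-A_i\theta_i|^2$ has conditional probability bounded below. For $i=0$, the squared residual is at most $\omega$. In both cases,

$$
\mathrm E\{\min(H/u_i,R^2)\mid\beta,\kappa\}\lesssim\omega\,\mathrm E\{1+\min(u_i^{-1},R^2)\mid\beta,\kappa\}.
$$

The event $E_0$ contributes at most $C\,\Pi(E_0)$ to $\mathcal E(\varphi)$. On the other events in (A.18), sum (A.19) over dyadic ranges of $u_i^{-1}$; when $i=0$, its first bound suffices. We obtain

$$
\mathcal E(\varphi)\lesssim R^{-2\alpha}/T_h(\ell). \tag{A.21}
$$

**4. The first iteration.** At the start of the chain, $H$ has all moments. Lemma A.3 and (A.3) propagate this property through step 2, so $|\beta^{(1)}|^2_{Q_u}$ has all moments.

Fix $\delta>0$. If $\beta^{(1)}\in E_G$, then either $|\beta^{(1)}|^2_{Q_u}\ge\eta^2R^\delta$, or $u_g\le R^{\delta-2}$ for all $g\in G$. The first event has probability smaller than any power of $1/R$, as does the event $\beta^{(1)}\in E_0$. The second has probability $O(R^{-(2-\delta)\sum_{g\in G}s_g})$. For a trap, $\sum_{g\in G}s_g\ge\alpha_G+1/2$. Taking $\delta$ small gives

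$$
\langle\psi,\varphi\rangle=o(R^{-2\alpha}). \tag{A.22}
$$

**5. Conclusion.** The function $P^m\varphi$ is nonnegative and has the same mean as $\varphi$. By Lemma A.1, (A.20) and (A.21),

$$
\|P^m\varphi-\varphi\|_1=2\,\Pi(\varphi-P^m\varphi)_+\le2\,\Pi(\varphi>0)^{1/2}\|\varphi-P^m\varphi\|\lesssim R^{-2\alpha}\{m/T_h(\ell)\}^{1/2}.
$$

Choose $\ell=\ell_h(Km)$ for a large constant $K$. By (A.20), (A.22) and (A.7), for large $m$,

$$
\Delta_{m+1}\ge\Pi\varphi-\langle\psi,\varphi\rangle-\|\psi\|_\infty\|P^m\varphi-\varphi\|_1\gtrsim R^{-2\alpha}\asymp\varepsilon_{\alpha,h}(m).
$$

Since $\Delta_m$ is nonincreasing, the bound extends to all $m\ge2$. This completes the proofs of Theorems 3.2 and 3.3. ∎

### A.4 Proof of Corollary 3.4

Center $f$, and let $x_m$ be the variance of the sum of its first $m$ values. Suppose $x_m\lesssim m$. For $0<\lambda<1$, put $f_\lambda=(I-\lambda P)^{-1}f$. The identity

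$$
(1-\lambda)^2\sum_{m\ge1}\lambda^{m-1}x_m=2\langle f,f_\lambda\rangle-\|f\|^2
$$

shows that $\langle f,f_\lambda\rangle$ is bounded. On the other hand,

$$
\langle f,f_\lambda\rangle\ge(1-\lambda)\|f_\lambda\|^2+\tfrac\lambda2\big(\|f_\lambda\|^2-\|Pf_\lambda\|^2\big).
$$

Hence $(1-\lambda)\|f_\lambda\|^2$ and $\mathcal E(f_\lambda)$ stay bounded as $\lambda\to1$. Writing $f=(1-\lambda)f_\lambda+\lambda(I-P)f_\lambda$ and using Lemma A.1 gives $|\langle f,\varphi\rangle|\lesssim\mathcal E(\varphi)^{1/2}$.

Take $\varphi$ from the proof of Theorem 3.2, with $\eta$ small. For large $R$, the function $f$ has constant sign and size of order $R$ on $\{\varphi>0\}$. By (A.20) and (A.21), $R^{2-2\alpha_*}T_{h_*}(\ell)$ is bounded. This contradicts $\alpha_*<1+\min(1,h_*)$.

For the last assertion, let $\ell(k)$ be the maximum of $\min_{g\in G}k_g$ over sets with $N_G\neq\{0\}$. The set $G=\{g:k_g>\ell(k)\}$ has $N_G=\{0\}$, so $\|Q_k^{-1}\|\lesssim4^{\ell(k)}$. By (A.4)–(A.6),

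$$
\mathrm E|\beta|^2\lesssim\sum_kw_k4^{\ell(k)}\lesssim\sum_{G:\,N_G\ne\{0\}}\ \sum_{\ell\ge0}4^{\ell(1-\alpha_G)}<\infty.\qquad∎
$$
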